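# EXTENSION OF BOUNDEDLY LIPSCHITZIAN AND STRONGLY MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be a nonempty subset of a real Hilbert space $H$, and let $F:D\to H$ be boundedly Lipschitzian and $\eta$-strongly monotone. We prove that $F$ has a boundedly Lipschitzian and strongly monotone extension to $H$ if and only if $\langle Fx,x\rangle/\|Fx\|\to+\infty$ as $\|x\|\to\infty$ in $D$. Every modulus $\eta'<\eta$ can then be achieved. An extension always exists if the Lipschitz constants of $F$ on balls of radius $r$ are $o(r)$. In this case, for $\dim H\ge2$, we find the optimal worst-case growth of the Lipschitz constants of the extension: growth $r^\alpha$, $0\le\alpha<1$, becomes $r^{2\alpha/(1-\alpha)}$. We also characterize the sets from which every such operator extends. A closed convex subset of $\mathbb R^n$ has this property exactly when it has no boundary ray and no asymptote.

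**Key Words and Phrases:** Strongly monotone, boundedly Lipschitzian, extension, variational inequality, continuous convex set, Hilbert space.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J20, 54C20.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $D$ is a nonempty subset of $H$. An operator $F:D\to H$ is *boundedly Lipschitzian* if its restriction to each bounded subset of $D$ is Lipschitzian. It is *$\eta$-strongly monotone* if
$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad x,y\in D.$$
For $\eta=0$ this is just monotonicity. Let $\mathcal F_\eta(D)$ be the class of operators with both properties, and put $\mathcal F(D)=\bigcup_{\eta>0}\mathcal F_\eta(D)$.

He and Xu [10] introduced this class into the study of the variational inequality
$$x^*\in C,\qquad \langle Fx^*,x-x^*\rangle\ge0,\quad x\in C, \tag{1.1}$$
where $C$ is closed and convex. Their existence theorem and their projection algorithms assume $F\in\mathcal F(C)$. Their version of Yamada's hybrid method [18], whose iterates may leave $C$, assumes $F\in\mathcal F(H)$. This suggests the following question.

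*Which operators in $\mathcal F(C)$ are restrictions of operators in $\mathcal F(H)$, and for which sets $C$ are all of them?*

For globally Lipschitzian operators there is no obstruction. Azagra, Le Gruyer and Mudarra [3, Theorem 8] deduce from Kirszbraun's theorem that a Lipschitzian and strongly monotone operator on any set extends to such an operator on $H$, although the two constants cannot in general both be kept [15]. For boundedly Lipschitzian operators, extension can fail even for a quadratic polynomial map on a quadrant (Remark 2.4).

We answer the question for arbitrary sets in all dimensions. In Section 2 we prove that $F\in\mathcal F(D)$ extends to a member of $\mathcal F(H)$ if and only if
$$\lim_{x\in D,\ \|x\|\to\infty}\frac{\langle Fx,x\rangle}{\|Fx\|}=+\infty. \tag{1.2}$$
The condition is void if $D$ is bounded. In Section 3 we determine how fast the Lipschitz constants of the extension must grow in the worst case, given a sublinear bound on those of $F$. In Section 4 we describe the sets $D$ from which every member of $\mathcal F(D)$ extends.

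The closest earlier results that we know beyond the globally Lipschitzian case concern convex functions. Schulz and Schwartz [16], and in Banach spaces Azagra, Ferrera, Gómez-Gil and Mudarra [2], obtain finite convex extensions from the condition $(\langle x^*,x\rangle-f(x))/\|x^*\|\to\infty$ on large subgradients. This is the analogue of (1.2). Azagra [1] characterizes the 1-jets in $\mathbb R^n$ that have a convex extension with locally Lipschitzian gradient. These results use suprema of affine functions or convex envelopes, so they need a potential, which our operators need not have.

Johnston and Sabanis [11] modify, outside a ball, a strongly monotone operator that is already defined everywhere. A condition of the type (1.2) is an assumption in Fukushima's relaxed projection method [8]. The sets without boundary rays and asymptotes are due to Gale and Klee [9], and they also occur in the extension of quasiconvex functions [6].

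We need two classical results.

**Lemma 1.1.** (Kirszbraun [12], Valentine [17]) *A Lipschitzian map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.*

**Lemma 1.2.** (Minty [13]; cf. [5, Chapter II]) *Every monotone operator in $H$ has a possibly set-valued maximal monotone extension. A monotone operator $A$ is maximal if and only if $I+A$ is onto. If $A$ is maximal monotone and $\Psi:H\to H$ is continuous and strongly monotone, then $z\in Ap+\Psi p$ has exactly one solution $p$ for each $z\in H$.*

We use the following notation:

- $B_r=\{x\in H:\|x\|\le r\}$.
- $\operatorname{Lip}(F,r)$ is the least Lipschitz constant of $F$ on the part of its domain that lies in $B_r$.

The next two lemmas are elementary.

**Lemma 1.3.** *Let $0\in D$, and let $A_0:D\to H$ satisfy $A_00=0$ and $\operatorname{Lip}(A_0,r)\le\kappa(r)$, where $\kappa$ is nondecreasing. Then $A_0$ has an extension $E:H\to H$ with $\operatorname{Lip}(E,r)\le5\kappa(4r)$ for all $r$.*

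*Proof.* For $j\in\mathbb Z$ let $E_j$ be a $\kappa(2^{j+1})$-Lipschitzian extension to $H$ of the restriction of $A_0$ to $D\cap B_{2^{j+1}}$. Put $E0=0$ and
$$Ey=(1-\theta)E_jy+\theta E_{j+1}y\quad\text{if }\|y\|=(1+\theta)2^j,\ 0\le\theta\le1.$$
The definitions agree on common spheres, and $E$ extends $A_0$. On the $j$-th shell, $\theta$ is $2^{-j}$-Lipschitzian and $\|E_{j+1}y-E_jy\|\le2^{j+2}\kappa(2^{j+2})$. Hence $E$ is $5\kappa(2^{j+2})$-Lipschitzian there.

A segment in $B_r$ that misses $0$ splits into finitely many segments, each lying in a shell with $2^j\le r$. For a segment through $0$, use $\|Ey\|\le\kappa(4\|y\|)\|y\|$. □

**Lemma 1.4.** *Let $\phi,\chi$ be nondecreasing functions on $[0,T]$ that vanish at $0$. For unit vectors $e,e'$ and $t,t'\in[0,T]$,*
$$\langle\phi(t)e-\phi(t')e',\ \chi(t)e-\chi(t')e'\rangle\ge0.$$

*Proof.* Since $\langle e,e'\rangle\le1$, the left side is at least $(\phi(t)-\phi(t'))(\chi(t)-\chi(t'))$. □

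Finally, if $F$ is $\eta$-strongly monotone and $0\le\mu\le\eta$, then $F-\mu I$ is monotone, and expanding the square gives
$$\|(F-\mu I)x-(F-\mu I)y\|\le\|Fx-Fy\|. \tag{1.3}$$

## 2. Existence of extensions

Our main result is the following.

**Theorem 2.1.** *Let $\eta>0$ and $F\in\mathcal F_\eta(D)$. The following statements are equivalent.*

(i) *$F$ satisfies (1.2).*

(ii) *$F$ has a monotone extension $G:H\to H$ that is bounded on bounded sets.*

(iii) *For every $\eta'\in(0,\eta)$, $F$ has an extension in $\mathcal F_{\eta'}(H)$.*

The construction has two steps. The first gives a set-valued extension that is bounded on bounded sets, in the spirit of Debrunner and Flor [7]. It uses Minty's correspondence between monotone and nonexpansive maps (cf. [13, 4]), with one extra dimension to carry the bound.

**Lemma 2.2.** *Let $A_0:D\to H$ be monotone, and let $c:[0,\infty)\to(0,\infty)$ be a nondecreasing function such that*
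$$r\|A_0x\|-\langle A_0x,x\rangle\le c(r),\qquad x\in D,\ r\ge0.$$
*Then $A_0$ has a maximal monotone extension $A$ such that $\|b\|\le c(\|y\|+1)$ whenever $b\in Ay$.*

*Proof.* Define a map $N$ on a subset of $H\oplus\mathbb R$ by
$$N(x+A_0x,0)=x-A_0x\quad(x\in D),\qquad N\big(u,2\sqrt{c(\|u\|)}\big)=u\quad(u\in H).$$
It is well defined and nonexpansive on the first family of points, by monotonicity. It is clearly nonexpansive on the second. For all $y,b,u\in H$,
$$\big\|(y+b,0)-\big(u,2\sqrt{c(\|u\|)}\big)\big\|^2-\|y-b-u\|^2=4\langle b,y-u\rangle+4c(\|u\|). \tag{2.1}$$
By hypothesis this is nonnegative for $(y,b)=(x,A_0x)$. So $N$ is nonexpansive, and Lemma 1.1 extends it to a nonexpansive map $N:H\oplus\mathbb R\to H$.

Define $A$ by letting $b\in Ay$ mean $N(y+b,0)=y-b$. Then $A$ is monotone, it extends $A_0$, and $I+A$ is onto. So $A$ is maximal monotone. If $b\in Ay$, then (2.1) is nonnegative for every $u$. For $b\ne0$, the choice $u=y+b/\|b\|$ gives the bound. □

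The second step regularizes a maximal monotone operator without changing it where it agrees with a given map $E$. For $E=0$, $g=0$ and constant $h$, the operator $Y$ below is a Yosida approximation. The idea of adding a displacement term to restore monotonicity also underlies Robinson's normal map [14].

Fix $\varepsilon>0$ and nondecreasing functions $h:[0,\infty)\to[\varepsilon,\infty)$ and $g:[0,\infty)\to[0,\infty)$, with $g$ continuous on $(0,\infty)$. For $\rho,t\ge0$ and unit vectors $e$, put
$$\phi_\rho(t)=\frac t\varepsilon\max\{h(\rho),g(t)\}^2,\qquad \Psi_\rho(te)=\phi_\rho(t)e.$$

**Lemma 2.3.** *Let $A$ be maximal monotone with $0\in A0$, and let $E:H\to H$ satisfy $\|Ey\|\le h(\|y\|)\|y\|$.*

(a) *For each $y\in H$ there is exactly one $s=s(y)$ such that*
$$Yy:=Ey+\Psi_{\|y\|}(s)\in A(y-s). \tag{2.2}$$
*It satisfies $\|s(y)\|\le3\|y\|$. If $Ey\in Ay$, then $Yy=Ey$.*

(b) *Assume that any two points at distance at most $1$ can be labelled $y,y'$ so that*
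$$\big\|Ey-Ey'+\Psi_{\|y\|}(s(y'))-\Psi_{\|y'\|}(s(y'))\big\|\le2h(\|y\|)\|y-y'\|. \tag{2.3}$$
*Then $Y+\varepsilon I$ is monotone. If moreover $r>0$ and every $\phi_\rho$ with $\rho\le r$ is $\Lambda$-Lipschitzian on $[0,3r]$, then $\operatorname{Lip}(Y,r)\le6\Lambda$.*

*Proof.* (a) Apply Lemma 1.4 to $\phi_\rho(t)-th(\rho)^2/\varepsilon$ and $\chi(t)=t$. This shows that the continuous odd map $\Psi_\rho$ is $h(\rho)^2/\varepsilon$-strongly monotone. With $p=y-s$, relation (2.2) reads $Ey\in Ap+\Psi_{\|y\|}(p-y)$, which has a unique solution by Lemma 1.2. If $Ey\in Ay$, the solution is $s=0$.

Write $\Psi_{\|y\|}(s)=Ks$, where $K\ge h(\|y\|)^2/\varepsilon\ge h(\|y\|)$. Since $0\in A0$, we have $\langle Ey+Ks,y-s\rangle\ge0$. Together with $\|Ey\|\le K\|y\|$, this gives
$$\|s\|^2\le2\|s\|\|y\|+\|y\|^2.$$
Hence $\|s\|\le3\|y\|$.

(b) By subdividing segments, it suffices to prove both conclusions for pairs with $0<\delta:=\|y-y'\|\le1$. Label the pair as in (2.3). Put $\rho=\|y\|$, $s=s(y)$ and $s'=s(y')$. Then
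$$Yy-Yy'=w+d,\qquad w=\Psi_\rho(s)-\Psi_\rho(s'),$$
where $d$ is the vector estimated in (2.3).

Let $Q=\langle w,s-s'\rangle$. Since $Q\ge h(\rho)^2\|s-s'\|^2/\varepsilon$, we get
$$|\langle d,s-s'\rangle|\le2h(\rho)\delta\|s-s'\|\le2\delta\sqrt{\varepsilon Q}.$$
The monotonicity of $A$ now yields
$$\langle Yy-Yy',y-y'\rangle\ge\langle w+d,s-s'\rangle\ge Q-2\delta\sqrt{\varepsilon Q}\ge-\varepsilon\delta^2. \tag{2.4}$$
This is the first conclusion.

Next let $y,y'\in B_r$, so that $s,s'\in B_{3r}$. Lemma 1.4, applied to $\phi_\rho(t)$ and $\Lambda t-\phi_\rho(t)$, gives $\|w\|^2\le\Lambda Q$. Also $\varepsilon\le h(\rho)\le h(\rho)^2/\varepsilon\le\Lambda$. Write $Q=q^2\Lambda\delta^2$ with $q\ge0$. Then
$$\|Yy-Yy'\|\le\|w\|+\|d\|\le(q+2)\Lambda\delta.$$
Inserting this in (2.4) gives $q^2-2q\le q+2$. Thus $q\le4$, and the second conclusion follows. □

*Proof of Theorem 2.1.* Fix $u\in D$. Since $\|Fx-Fu\|\ge\eta\|x-u\|$, we have, as $\|x\|\to\infty$ in $D$,
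$$\frac{\|Fx-Fu\|}{\|Fx\|}\to1,\qquad \langle Fx-Fu,x-u\rangle=\langle Fx,x\rangle+O(\|Fx\|).$$
So none of the three statements changes when $F$ is replaced by $F(\cdot+u)-Fu$. We may therefore assume that $0\in D$ and $F0=0$. In particular $\langle Fx,x\rangle\ge\eta\|x\|^2$.

(iii)⇒(ii) is clear.

(ii)⇒(i). Fix $r>0$, and let $M$ bound $\|G\|$ on $B_r$. For $x\in D\setminus\{0\}$, the monotonicity of $G$ at the points $x$ and $rFx/\|Fx\|$ gives
$$r\|Fx\|\le\langle Fx,x\rangle+M(\|x\|+r).$$
The right side is at most $2\langle Fx,x\rangle$ when $\|x\|$ is large. As $r$ is arbitrary, (1.2) holds.

(i)⇒(iii). Put $\varepsilon=(\eta-\eta')/2$ and $A_0=F-(\eta-\varepsilon)I$. We have $\|A_0x\|\le\|Fx\|$ by (1.3), and $\langle A_0x,x\rangle\ge(\varepsilon/\eta)\langle Fx,x\rangle$. By (1.2) and the boundedness of $F$ on bounded sets,
$$c(r):=1+\sup_{x\in D}\big(r\|A_0x\|-\langle A_0x,x\rangle\big)$$
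is finite. It is nondecreasing and at least $1$.

Take $A$ from Lemma 2.2. By (1.3) and Lemma 1.3, $A_0$ also has an extension $E$ with $\operatorname{Lip}(E,r)\le\ell(r):=5\operatorname{Lip}(F,4r)$. Define
$$M(r)=c(4r+1)+r\ell(r),\qquad W(r)=\varepsilon+\ell(r+1)+2M(r+1),$$
$$h(r)=\left(\int_r^\infty\frac{e^{-t}}{W(t)}\,dt\right)^{-1},\qquad g=0.$$
The functions $M,W,h$ are nondecreasing, and
$$h(r)\ge W(r),\qquad \frac1{h(r)}-\frac1{h(r')}\le\frac{r'-r}{W(r)}\quad(r\le r'). \tag{2.5}$$
Hence Lemma 2.3(a) applies. Since $\|y-s(y)\|\le4\|y\|$, Lemma 2.2 gives $\|Yy\|\le c(4\|y\|+1)$. Therefore
$$\|\Psi_{\|y\|}(s(y))\|=\|Yy-Ey\|\le M(\|y\|).$$

To check (2.3), let $\|y-y'\|\le1$, and label the points so that $r=\|y\|\le r'=\|y'\|\le r+1$. With $s'=s(y')$, (2.5) gives
$$
\begin{aligned}
\|\Psi_r(s')-\Psi_{r'}(s')\|&=\Big(1-\frac{h(r)^2}{h(r')^2}\Big)\|\Psi_{r'}(s')\|\\
&\le2M(r+1)\,h(r)\Big(\frac1{h(r)}-\frac1{h(r')}\Big)\le h(r)\|y-y'\|.
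\end{aligned}
$$
Also $\|Ey-Ey'\|\le\ell(r+1)\|y-y'\|\le h(r)\|y-y'\|$. So (2.3) holds.

By Lemma 2.3, $Y$ extends $A_0$, $Y+\varepsilon I$ is monotone, and $\operatorname{Lip}(Y,r)\le6h(r)^2/\varepsilon$. Hence $G=Y+(\eta-\varepsilon)I$ extends $F$ and belongs to $\mathcal F_{\eta'}(H)$. □

**Remark 2.4.** By Theorem 2.1, every $F\in\mathcal F(D)$ with $\|Fx\|=o(\|x\|^2)$ extends to a member of $\mathcal F(H)$, whatever $D$ is. Quadratic growth is already too much. On $C=[0,\infty)^2$ consider
$$F(x,\lambda)=(x+2\lambda x,\ \lambda-x^2),$$
which is the identity plus the saddle operator of the Lagrangian $\lambda x^2$. The symmetric part of its Jacobian is $\operatorname{diag}(1+2\lambda,1)$, so $F\in\mathcal F_1(C)$. The quotient in (1.2) tends to $1$ along $\lambda=0$. In fact, a value $(b_1,b_2)$ of a monotone extension at the point $(0,-2)$ would have to satisfy $-x^2-b_1x-2b_2\ge0$ for all $x\ge0$, which is impossible.

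**Remark 2.5.** If $\dim H<\infty$, every monotone map $H\to H$ is bounded on bounded sets [5, Chapter II]. So in finite dimensions, if $F\in\mathcal F(D)$ has any monotone extension to $H$, however discontinuous, then it has one in $\mathcal F(H)$.

## 3. Growth of the Lipschitz constants

Throughout this section, $0<\varepsilon\le\eta$, and $\kappa:[0,\infty)\to[2\eta,\infty)$ is continuous and nondecreasing. Define
$$\kappa^\sharp(t)=\sup\{\sigma\ge0:\ \sigma\le\kappa(t\sigma)\},\qquad t\ge0.$$
This function is nondecreasing and at least $\kappa(0)$. It is finite for all $t$ if and only if $\kappa(r)/r\to0$ as $r\to\infty$. Taking $\sigma=\kappa(\rho)$ in the definition shows that
$$\rho\le t\kappa(\rho)\quad\Longrightarrow\quad\kappa(\rho)\le\kappa^\sharp(t). \tag{3.1}$$

The next two theorems give upper and lower bounds that differ only in their absolute constants.

**Theorem 3.1.** *Assume that $\kappa(r)/r\to0$. Let $0\in D$, and let $F:D\to H$ be $\eta$-strongly monotone with $\operatorname{Lip}(F,r)\le\kappa(r)$ for all $r$. Then $F$ has an $(\eta-\varepsilon)$-strongly monotone extension $G:H\to H$ such that*
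$$\operatorname{Lip}(G,r)\le\frac{1000}{\varepsilon}\,\kappa^\sharp\Big(\frac{1000\,r}{\varepsilon}\Big)^2,\qquad r>0.$$

*Proof.* Subtracting a constant, we may assume that $F0=0$. Put $A_0=F-\eta I$, and let $A$ be any maximal monotone extension of $A_0$. By (1.3) and Lemma 1.3, $A_0$ has an extension $E$ with $\operatorname{Lip}(E,r)\le\ell(r):=5\kappa(4r)$.

For a nonnegative nondecreasing function $f$ on $[0,\infty)$, put $\bar f(r)=\int_1^2f(\tau r)\,d\tau$. Then $\bar f$ is nondecreasing and locally Lipschitzian on $(0,\infty)$, and
$$f(r)\le\bar f(r)\le f(2r),\qquad r\bar f'(r)\le2f(2r)\ \text{ a.e.} \tag{3.2}$$
We apply Lemma 2.3 with
$$h=\bar\ell,\qquad g=\bar\gamma,\qquad\text{where }\gamma(t)=5\kappa^\sharp(160t/\varepsilon).$$
The function $h$ is continuous on $[0,\infty)$. It satisfies $\ell(\rho)\le h(\rho)\le5\kappa(8\rho)$ and, almost everywhere, $\rho h'(\rho)\le10\kappa(8\rho)$.

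Fix $t\ge0$. We claim that $2th'(\rho)\le\varepsilon$ for almost every $\rho$ with $h(\rho)>g(t)$. Indeed, $2th'(\rho)>\varepsilon$ implies $8\rho<(160t/\varepsilon)\kappa(8\rho)$. By (3.1), we then have
$$h(\rho)\le5\kappa(8\rho)\le\gamma(t)\le g(t).$$
This proves the claim.

The function $\rho\mapsto\phi_\rho(t)$ is constant on the interval where $h(\rho)\le g(t)$. Elsewhere its derivative is $2th(\rho)h'(\rho)/\varepsilon\le h(\rho)$ almost everywhere, by the claim. Consequently
$$0\le\phi_\rho(t)-\phi_{\rho'}(t)\le h(\rho)(\rho-\rho'),\qquad\rho'\le\rho. \tag{3.3}$$
This time we label two given points so that $\|y'\|\le\|y\|$. Then $\|Ey-Ey'\|\le h(\|y\|)\|y-y'\|$, and (2.3) follows from (3.3).

It remains to estimate $\Lambda$. Let $\rho\le r$ and $t\le3r$. Since $\kappa\ge\varepsilon$, (3.1) gives
$$h(\rho)\le5\kappa(8r)\le5\kappa^\sharp(8r/\varepsilon)\le\gamma(6r).$$
By (3.2), $g(t)\le\gamma(6r)$ and $tg'(t)\le2\gamma(6r)$ almost everywhere. Hence
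$$\phi_\rho'(t)\le\frac{\max\{h(\rho),g(t)\}^2+2tg(t)g'(t)}{\varepsilon}\le\frac{5\gamma(6r)^2}{\varepsilon}=\frac{125}{\varepsilon}\kappa^\sharp\Big(\frac{960r}\varepsilon\Big)^2=:\Lambda.$$
By Lemma 2.3, $G=Y+\eta I$ extends $F$, is $(\eta-\varepsilon)$-strongly monotone, and satisfies $\operatorname{Lip}(G,r)\le6\Lambda+\eta\le7\Lambda$. □

**Theorem 3.2.** *Let $\dim H\ge2$. On any line through the origin there is an $\eta$-strongly monotone operator $F$ with $\operatorname{Lip}(F,r)\le\kappa(r)$ that has the following property. For every $\varepsilon\in(0,\eta]$, every $(\eta-\varepsilon)$-strongly monotone extension $G:H\to H$ of $F$ satisfies*
$$\operatorname{Lip}(G,r)\ge\frac1{64\varepsilon}\,\kappa^\sharp\Big(\frac r{16\varepsilon}\Big)^2,\qquad r>0.$$
*The operator $F$ has no $\eta$-strongly monotone extension to $H$. If $\kappa(r)/r\not\to0$, it has no monotone extension to $H$.*

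*Proof.* Let $e_1,e_2$ be orthonormal, with $e_1$ spanning the line. Put
$$F(te_1)=\eta te_1+f(t)e_2,\qquad f(t)=\frac12\int_0^{|t|}\kappa(\rho)\,d\rho.$$
Then $F$ is $\eta$-strongly monotone, and $\operatorname{Lip}(F,r)^2\le\eta^2+\kappa(r)^2/4\le\kappa(r)^2$.

Let $b=G(re_2)$. Strong monotonicity at the points $te_1$ and $re_2$ gives
$$\eta t^2-rf(t)-t\langle b,e_1\rangle+r\langle b,e_2\rangle\ge(\eta-\varepsilon)t^2.$$
Averaging over $\pm t$, we obtain $r\|b\|\ge rf(t)-\varepsilon t^2$.

Put $\tau=r/(16\varepsilon)$, take any $\sigma\ge0$ with $\sigma\le\kappa(\tau\sigma)$, and choose $t=2\tau\sigma$. Then $f(t)\ge\tau\sigma^2/2$, so
$$r\|b\|\ge\frac{r\tau\sigma^2}2-4\varepsilon\tau^2\sigma^2=\frac{r^2\sigma^2}{64\varepsilon}.$$
Therefore
$$\frac{\|G(re_2)\|}{r}\ge\frac{\kappa^\sharp(\tau)^2}{64\varepsilon}. \tag{3.4}$$
Since $G0=0$, this proves the estimate.

An $\eta$-strongly monotone extension would satisfy (3.4) for all small $\varepsilon$. This is impossible because $\kappa^\sharp\ge2\eta$. If $\kappa(r)/r\not\to0$, the right side of (3.4) with $\varepsilon=\eta$ is infinite for large $r$, so no monotone extension exists. □

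**Remark 3.3.** Theorem 3.2 shows that $\eta'=\eta$ cannot be allowed in Theorem 2.1. For constant $\kappa$, both bounds have order $\kappa^2/\varepsilon$. For $\kappa(r)=L(1+r)^\alpha$ with $0\le\alpha<1$, the function $\kappa^\sharp(t)$ has order $t^{\alpha/(1-\alpha)}$ as $t\to\infty$. The optimal growth of $\operatorname{Lip}(G,r)$ is then
$$r^{2\alpha/(1-\alpha)}.$$
If $\kappa(r)\sim r/\log r$, then $\log\kappa^\sharp(t)\sim t$. In that case an extension always exists, but its Lipschitz constants may be forced to grow exponentially.

## 4. Extension sets

We call $D$ an *extension set* if every member of $\mathcal F(D)$ extends to a member of $\mathcal F(H)$. These sets have a purely geometric description.

**Theorem 4.1.** *A nonempty set $D\subset H$ is an extension set if and only if for every $R>0$ there is $\rho>0$ such that*
$$\text{every open half-space that meets both }D\text{ and }B_R\text{ meets }D\cap B_\rho. \tag{4.1}$$

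*Proof.* Assume the condition, and let $F\in\mathcal F_\eta(D)$ with $\eta>0$. Fix $R$, take $\rho$ from (4.1), and let $M$ bound $\|F\|$ on $D\cap B_\rho$. Suppose that $x\in D$, $Fx\ne0$ and $\langle Fx,x\rangle\le R\|Fx\|$.

The half-space $\{z:\langle Fx,x-z\rangle<1\}$ contains $x$ and $RFx/\|Fx\|$. So it contains some $z\in D\cap B_\rho$, and
$$\eta\|x-z\|^2\le\langle Fx-Fz,x-z\rangle\le1+M\|x-z\|.$$
Thus all such $x$ lie in a bounded set. This proves (1.2), and Theorem 2.1 applies.

Conversely, suppose that for some $R$ no $\rho$ satisfies (4.1). Then for each $\rho$ there are an affine function $l=\langle v,\cdot\rangle-t$ and a point $x\in D$ with
$$\|v\|=1,\qquad t<R,\qquad l\le0\text{ on }D\cap B_\rho,\qquad l(x)>0.$$

We first arrange that $l(x)\le1$, at the price of having only $\|v\|\ge1/2$. Given $\rho$, choose three such pairs $(l_i,x_i)$ in succession. Use radii at least $\rho$, and so large that $l_j(x_i)\le0$ for $i<j$. Since $\|v_1+v_2+v_3\|^2\ge0$, there are $i<j$ with $\langle v_i,v_j\rangle\ge-1/2$. Every convex combination of $v_i$ and $v_j$ then has norm at least $1/2$. Since $l_i(x_i)>0\ge l_j(x_i)$, some convex combination $l$ of $l_i$ and $l_j$ satisfies $0<l(x_i)\le1$. It still has $t<R$ and is nonpositive on $D\cap B_\rho$.

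We can therefore choose inductively affine functions $l_k=\langle v_k,\cdot\rangle-t_k$ and points $x_k\in D$, $k\ge1$, such that
$$\|v_k\|\ge\tfrac12,\qquad t_k<R,\qquad0<l_k(x_k)\le1,$$
and $l_k\le0$ on $(D\cap B_k)\cup\{x_1,\dots,x_{k-1}\}$. In particular, $\|x_k\|>k$ and $\langle v_k,x_k\rangle\le R+1$.

For positive numbers $m_k$ define
$$Fx=x+\sum_{k=1}^\infty m_k\max\{l_k(x),0\}\,v_k,\qquad x\in D.$$
Each summand is monotone and Lipschitzian. On a bounded subset of $D$ only finitely many summands are nonzero. So $F\in\mathcal F_1(D)$.

The vector $Fx_k$ depends only on $m_1,\dots,m_k$. If $m_1,\dots,m_{k-1}$ are fixed and $m_k\to\infty$, then
$$\frac{\langle Fx_k,x_k\rangle}{\|Fx_k\|}\to\frac{\langle v_k,x_k\rangle}{\|v_k\|}\le2R+2.$$
Choose the $m_k$ successively so that this quotient is at most $2R+3$ for every $k$. Then (1.2) fails, and by Theorem 2.1, $D$ is not an extension set. □

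For the feasible sets of (1.1), the condition can be read off from the support function $\sigma_C(v)=\sup_{x\in C}\langle v,x\rangle$. A *boundary ray* of $C$ is a ray contained in the boundary of $C$. An *asymptote* is a ray that is disjoint from $C$ and at distance zero from it. Gale and Klee [9] proved that a nonempty closed convex set in $\mathbb R^n$ has neither if and only if $\sigma_C$ is continuous as a map from the unit sphere to $(-\infty,+\infty]$.

**Theorem 4.2.** *A nonempty closed convex set $C\subset H$ is an extension set if and only if $\arctan\sigma_C$ is uniformly continuous on the unit sphere of $H$, where $\arctan(+\infty)=\pi/2$. If $\dim H<\infty$, this holds if and only if $C$ has no boundary ray and no asymptote.*

*Proof.* Write $\sigma=\sigma_C$. This function is bounded below on the sphere. So the continuity condition says that $\min\{\sigma,R\}$ is uniformly continuous on the sphere for every $R>0$. This property and that of being an extension set are both invariant under translation. We may thus assume that $0\in C$, so that $\sigma\ge0$.

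Let $\sigma_\rho$ be the support function of $C\cap B_\rho$. For a unit vector $v$, the half-space $\{z:\langle v,z\rangle>t\}$ meets a set exactly when $t$ is less than the support function of that set at $v$. Hence (4.1) is equivalent to
$$\min\{\sigma(v),R\}=\min\{\sigma_\rho(v),R\},\qquad\|v\|=1. \tag{4.2}$$
The right side is $\rho$-Lipschitzian in $v$. By Theorem 4.1, every extension set therefore satisfies the continuity condition.

Conversely, assume that condition and fix $R>0$. Choose $\delta\in(0,1/2]$ such that $\min\{\sigma,2R+2\}$ changes by at most $1$ between unit vectors at distance at most $4\delta$. Put $\rho=(3R+2)/\delta$. Let $\|v\|=1$. If $\sigma_\rho(v)\ge R$, then (4.2) holds at $v$. So suppose that $\sigma_\rho(v)<R$.

Since $C$ meets the interior of $B_\rho$, the standard formula for the support function of an intersection gives
$$\sigma_\rho(v)=\inf_{w\in H}\{\sigma(w)+\rho\|v-w\|\}.$$
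Thus there is $w$ with $\sigma(w)<R$ and $\|v-w\|\le\delta$. In particular $\sigma(w/\|w\|)\le2R$.

If also $\|v-w'\|\le\delta$, then $w/\|w\|$ and $w'/\|w'\|$ are at distance at most $4\delta$. It follows that $\sigma(w'/\|w'\|)\le2R+1$, and so $\sigma(w')\le3R+2$. For nonzero $x\in C$ with $\langle v,x\rangle\ge0$, we conclude that
$$\delta\|x\|\le\Big\langle v+\delta\frac x{\|x\|},\,x\Big\rangle\le3R+2.$$
All these points lie in $B_\rho$, and hence $\sigma(v)=\sigma_\rho(v)$. This proves (4.2), so $C$ is an extension set by Theorem 4.1.

The last assertion follows from the compactness of the sphere and the theorem of Gale and Klee. □

**Remark 4.3.** Let $\dim H\ge2$. The support function of a closed convex cone takes only the values $0$ and $+\infty$, and the unit sphere is connected. So the only such cones that are extension sets are $\{0\}$ and $H$. In particular, the extension property fails for orthants, half-spaces and nontrivial proper closed subspaces.

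On the other hand, the paraboloid $C=\{(t,u)\in\mathbb R\oplus H_0:\ t\ge\|u\|^2\}$ is an extension set for every Hilbert space $H_0$. At a unit vector $(a,w)$, its support function equals $(1-a^2)/(4|a|)$ if $a<0$ and $+\infty$ otherwise. So $\arctan\sigma_C$ is a continuous function of $a\in[-1,1]$, and Theorem 4.2 applies. Every $F\in\mathcal F(C)$ is therefore the restriction of an operator covered by the hybrid method of [10, Theorem 4.2], however fast its Lipschitz constants grow.
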